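# Learning Individual Interactions through an Unknown Sensor: A Sharp Threshold for Generic Discrete-Event Langevin Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete-event models are attractive because their learned events can be read as mechanisms. This reading is in doubt when the populations are not measured directly, since different latent coordinates may yield different events. In this paper, we study Langevin dynamics with $M$ populations, $V$ events and smooth positive rates, observed through an unknown smooth embedding. For $M\ge3$ and almost every stoichiometric matrix, we prove a sharp threshold at $V=M(M+1)/2$. If $M<V<M(M+1)/2$ and the rates are generic functions of the state, then the law of the observations determines the populations, events, rates and embedding up to one affine map, among all models with at most $V$ events. From $M(M+1)/2$ events on, one fixed set of events locally reproduces every smooth elliptic diffusion, and identifiability fails on smooth convex regions with compact closure in the state space. We also give explicit sufficient conditions for structured networks. Generic rates include almost all polynomial rates of sufficiently high degree. We do not prove that single-monomial mass-action rates are generic.

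## 1 Introduction

Most measurements of a complex system are indirect. An imaging device records a nonlinear function of neural activity, and a traffic sensor records a nonlinear function of road occupancies. A learner who wants to explain such data by interactions among individuals must decide what the populations are, as well as how they interact. The explanation has scientific value only if the data exclude the alternatives.

Shen, Yang, Gao and Dong [12] proposed learning a small collection of events, with a real-valued stoichiometric matrix, from observations of Langevin dynamics. They argued that this representation is expressive enough to describe general diffusions and that its events are interpretable. In this paper, we determine where these two goals conflict when the rates are nonparametric and the sensor is an unknown embedding. For $M\ge3$ and almost every stoichiometric matrix with more than $M$ events, the model is identifiable for generic rates below $M(M+1)/2$ events, among models with no more events. At exactly this number it becomes locally universal and loses identifiability. The positive result uses one experimental condition, and it assumes neither independent populations nor a parametric sensor.

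One line of research studies reaction networks whose species are known. Craciun and Pantea [4] treat deterministic dynamics, and Enciso, Erban and Kim [7] treat jump processes. Browning et al. [2] analyze certain stochastic differential equations in which some coordinates are observed. Closest to our problem, Faul, Hoessly and Xia [8] characterize identifiability of mass-action Langevin equations through the vectors $(\zeta,\zeta\zeta^\top)$ associated with the state changes $\zeta$. They also define smooth conjugacy of networks and characterize the linear case. We use the same vectors. In comparison, we allow an arbitrary smooth conjugacy and give conditions that force it to be affine.

Another line of research recovers latent variables from unknown mixtures. Nonlinear mixtures are not identifiable in general [10]. Positive results for diffusions assume independent coordinates [13], isotropic noise [9], or additive noise recorded in two regimes [16]. For linear mixtures of independent sources, one of which may be Gaussian, Wang and Seigal [15] find a generic threshold near $M(M-1)/2$ sources by studying spans of rank-one matrices. In comparison, our mixture is nonlinear, there are more noise sources than coordinates, and every noise intensity is an unknown function of the state.

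A third line of research puts a geometric structure in normal form by choosing coordinates. Examples are harmonic coordinates [5] and orthogonal coordinates in dimension three [6]. Our expressiveness theorem adapts the construction of harmonic coordinates. The main difficulty lies in the uniqueness theorem, because the competing events, rates and sensor may all depend on the true model. We handle this by differentiating a formal competitor with respect to the Taylor coefficients of the true rates.

## 2 Discrete-Event Models and Their Event Spaces

A **discrete-event model** consists of a connected open set $\Omega\subset\mathbb R^M$ with $M\ge2$, a stoichiometric matrix $S=(\zeta_1,\dots,\zeta_V)$ of rank $M$ with distinct nonzero real columns, and smooth rates $h_v:\Omega\to(0,\infty)$. Its Langevin dynamics, killed on leaving $\Omega$, are
$$dx_t=S\,h(x_t)\,dt+S\operatorname{diag}\sqrt{h(x_t)}\,dB_t .$$
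The generator is $L=b\cdot\nabla+\frac12a:\nabla^2$, where
$$b=\sum_vh_v\zeta_v,\qquad a=\sum_vh_v\zeta_v\zeta_v^\top,\qquad a:\nabla^2=\sum_{i,j}a_{ij}\partial_i\partial_j .$$
Networks with conservation laws are included by taking coordinates on the span of the events.

The **event space** records the drifts and covariances that the events can generate. Let $\mathrm{Sym}$ be the space of symmetric $M\times M$ matrices, whose dimension is $V_*=M(M+1)/2$. Put
$$w(\zeta)=(\zeta,\zeta\zeta^\top)\in\mathcal E:=\mathbb R^M\oplus\mathrm{Sym},\qquad w_v=w(\zeta_v),$$
$$W=\operatorname{span}\{w_v\},\qquad U=\operatorname{span}\{\zeta_v\zeta_v^\top\}.$$
We call $W$ the event space, $r=\dim W\le V$ the *event rank*, and $\zeta_v\zeta_v^\top$ the *square* of event $v$. Linear independence of the squares implies $r=V$ and excludes reversible pairs $\pm\zeta$. We write $u\odot\eta=u\eta^\top+\eta u^\top$, and we take $U^\perp\subset\mathrm{Sym}$ with respect to the trace pairing.

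Four **structural conditions** on $S$ will be used. All are invariant under linear changes of coordinates.

- $S$ has *no hub* if no $u\ne0$ satisfies $u\odot\mathbb R^M\subset U$. Equivalently, the matrices in $U^\perp$ have no common kernel.
- $S$ is *stiff* if no nonzero $u,\xi\in\mathbb C^M$ satisfy $u\odot A\xi\in U\otimes\mathbb C$ for all $A\in U$. A stiff matrix has no hub.
- $S$ is *spread* if $U\cap(\eta_1\odot\mathbb R^M+\eta_2\odot\mathbb R^M)=0$ for some linearly independent $\eta_1,\eta_2$.
- $S$ has *isolated events* if its columns are the only nonzero real $\zeta$ with $w(\zeta)\in W$.

## 3 Methodology

In this section, we formulate the identification problem and state the threshold theorem. We then derive its positive half from results about a given stoichiometric matrix.

### 3.1 Problem Definition

We observe $y_t=f(x_t)$, where the *sensor* $f:\Omega\to\mathbb R^D$ is an unknown smooth embedding. A *competitor* is a model $(\Omega',S',h')$ with a sensor $f'$ that has the same image and gives the same law of $(y_t)$ from each starting point. Primes denote objects belonging to the competitor.

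Put $\varphi=f'^{-1}\circ f$ and $J=D\varphi$. Itô's formula transforms drifts and covariances by the invertible linear map
$$\Phi_x(u,A)=\big(Ju+\tfrac12A:\nabla^2\varphi,\ JAJ^\top\big)$$
of $\mathcal E$. Equality of the laws is equivalent to equality of the generators, which reads
$$(L\varphi,\ JaJ^\top)=\Phi_x\sum_vh_vw_v=\sum_jg_jw_j',\qquad g_j=h_j'\circ\varphi. \tag{1}$$

A model is *identifiable* within a class if every competitor in that class has $\varphi(x)=\Theta x+\text{const}$, and, after reordering events, $S'=\Theta S$ and $h'\circ\varphi=h$. The affine ambiguity is unavoidable. If $\Omega$ and $\Omega'$ are both the positive orthant, it amounts to relabeling the species and changing their units.

To describe sparse dependence, fix surjective linear maps $R_v:\mathbb R^M\to\mathbb R^{m_v}$ with $m_v\ge1$, and let $h_v(x)=H_v(R_vx)$. Unless stated otherwise, $R_v=I$.

A statement holds for **generic rates** if there is a nonzero polynomial $\Psi$ in the derivatives of the $H_v$, up to some finite order $k$, such that the statement holds whenever $\Psi\neq0$ on a dense subset of $\Omega$. The polynomial depends only on $S$ and the $R_v$. The condition holds on a residual set of smooth rates, because non-vanishing at one given point is open and dense. It also holds for almost all polynomial rates of any given degree at least $k$, because for these a single point of non-vanishing suffices. Competitors are never assumed generic.

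**Theorem 1 (threshold).** *Let $M\ge3$ and $V>M$. The following holds for Lebesgue-almost every $S\in\mathbb R^{M\times V}$.*

*(a) If $V<V_*$, then for generic rates and every sensor the model is identifiable among all models with at most $V$ events.*

*(b) If $V\ge V_*$, the domain $\Omega$ is bounded and convex with smooth boundary, and the rates are smooth and positive on $\overline\Omega$, then the model is not identifiable among models with $V$ events.*

The next theorem shows that expressiveness begins at the same number. The representation proposed in [12] doubles the populations and uses about $2M^2$ reaction channels. Allowing a change of coordinates and general smooth rates gives the optimal local count with no additional populations.

**Theorem 2 (expressiveness).** *In (a) and (b), assume that the squares of $S$ span $\mathrm{Sym}$.*

*(a) Near any point, every $M$-dimensional diffusion with smooth coefficients and positive definite covariance is diffeomorphic to a discrete-event model with stoichiometric matrix $S$.*

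*(b) Let $\Omega$ and $h$ be as in Theorem 1(b). For every $S'$ sufficiently close to $S$, including $S$ itself, there is an infinite-dimensional family of maps $\varphi$ giving competitors with stoichiometric matrix $S'$.*

*(c) A diffusion with generic coefficients $(b,a)$, in the same sense as above, is on no open set diffeomorphic to a model with fewer than $V_*$ events.*

*Proof sketch.* When the squares span, the covariance equation in (1) can be solved for the rates. The drift equation then becomes an elliptic system of $M$ equations for the $M$ components of $\varphi$. Part (c) is a count of Taylor coefficients. The full proof is in the supplementary material.

### 3.2 Identifying Events from the Observed Law

Equation (1) places only one vector of $\Phi_xW$ in $W'$ at each point. The central result says that, for generic rates, the whole space must follow.

**Theorem 3 (rigidity).** *Consider competitors whose event rank is at most that of $S$. Assume one of the following.*

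*(a) $S$ is spread, and $R_v=I$ for all $v$.*

*(b) $S$ has linearly independent squares and no hub, and $R_v=I$ for all $v$.*

*(c) $S$ is stiff, both $S$ and the competitor have linearly independent squares, and the $R_v$ are arbitrary.*

*Then, for generic rates, every such competitor satisfies*
$$\Phi_xW=W'\quad\text{for all }x\in\Omega. \tag{2}$$

*Proof sketch.* If the theorem failed, essentially every perturbation of the true rates could be absorbed by perturbing a formal competitor that violates (2). In cases (b) and (c), the drift equation makes the perturbation of $\varphi$ two derivatives smoother than that of the rates. Its Jacobian therefore cannot absorb the change in covariance. In case (a), the obstruction comes from the covariance equation. The supplementary material gives the full argument using formal power series.

To pass from (2) to identifiability, we use the classical finite-type argument for overdetermined systems [14].

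**Lemma 1.** *If $S$ is stiff, there is $n_0$ such that every vector field $Z$ satisfying*
$$DZ\,A+A\,DZ^\top\in U\quad\text{for all }A\in U \tag{3}$$
*is polynomial of degree less than $n_0$. This holds for smooth fields on connected open sets and for formal power series over any extension field of $\mathbb R$.*

*Proof.* Condition (3) is a first-order system with constant coefficients. Its symbol sends $u$ to the classes of $u\odot A\xi$ modulo $U$, as $A$ ranges over a basis of $U$. Stiffness says that the symbol is injective for every complex $\xi\ne0$. By the Nullstellensatz, its $M\times M$ minors generate an ideal containing all monomials of some degree $n_0$. By Cramer's rule, each minor, read as a differential operator, annihilates every component of $Z$. ∎

**Theorem 4.** *Suppose that a competitor satisfies (2).*

*(a) If $S$ is stiff, has isolated events and has $r=V$, then $\varphi$ is affine and carries the true events and rates to those of the competitor.*

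*(b) Suppose that every rank-one matrix in $U$ is a multiple of the square of an event, and that for each $v$ the events not parallel to $\zeta_v$ span $\mathbb R^M$. Then $\varphi$ is affine, and every event of the competitor is parallel to the image of a true event.*

*Proof.* (a) Fix $e\in\mathbb R^M$. The maps $\Phi$ obey the chain rule, and translations act trivially on $\mathcal E$. Hence the local flow $\varphi^{-1}(\varphi(\cdot)+te)$ preserves $W$. Its vector field $Y=J^{-1}e$ therefore satisfies
$$\big(DY\,u+\tfrac12A:\nabla^2Y,\ DY\,A+A\,DY^\top\big)\in W\quad\text{for all }(u,A)\in W. \tag{4}$$
By Lemma 1, $Y$ is polynomial. Partial derivatives of solutions of (4) are again solutions. If $Y$ is not constant, there is thus an affine solution with linear part $\Gamma\ne0$.

Exponentiating (4) gives $w(e^{t\Gamma}\zeta_v)\in W$ for all $t$. Since the events are isolated, $\Gamma\zeta_v=0$ for all $v$, which contradicts $\operatorname{rank}S=M$. Thus $J$ is a constant matrix $\Theta$.

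Now $w(\Theta^{-1}\zeta_j')\in W$, so each $\zeta_j'$ is one of the $\Theta\zeta_v$. All of these occur because $\dim W'=V$. Linear independence in (1) identifies the rates.

(b) Equation (2) gives $JUJ^\top=U'$. Fix $x_0$ and put $\psi=J(x_0)^{-1}\varphi$. Then $D\psi$ preserves $U$, so it permutes the finitely many event lines. By continuity it fixes each of them, say $D\psi\,\zeta_v=\lambda_v(x)\zeta_v$. Symmetry of second derivatives gives
$$(\zeta_j\cdot\nabla\lambda_v)\,\zeta_v=(\zeta_v\cdot\nabla\lambda_j)\,\zeta_j .$$
Hence $\zeta_j\cdot\nabla\lambda_v=0$ whenever $\zeta_j$ is not parallel to $\zeta_v$. Every $\lambda_v$ is therefore constant, and so is $J$. Finally, the square of $J^{-1}\zeta_j'$ is a rank-one matrix in $U$. ∎

The last ingredient is proved in the supplementary material.

**Lemma 2.** *If $M\ge3$ and $M<V<V_*$, then almost every $S$ has linearly independent squares, is stiff, and has isolated events.*

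*Proof of Theorem 1.* Part (a) follows from Lemma 2, Theorem 3(b) and Theorem 4(a). When $V\ge V_*$, the squares of almost every $S$ span $\mathrm{Sym}$, so part (b) follows from Theorem 2(b). ∎

## 4 Examples

In this section, we apply the results to structured networks, including predator-prey and transportation models of the kinds considered in [12].

### 4.1 Local events

Large networks of local events satisfy Theorem 3(a), whether or not their events are reversible.

**Corollary 1.** *Suppose that each species is changed together with at most $d$ other species, counting over all events. If the events span a space of dimension $M\ge4d+6$, then $S$ is spread.*

*Proof.* Let $E\subset\mathbb R^n$ be the span of the events in species coordinates. There are finitely many subspaces $E_I=E\cap\mathbb R^I$ with $|I|\le4d+4\le M-2$. Choose a plane $\Pi=\operatorname{span}(\eta_1,\eta_2)\subset E$ that meets each of them trivially.

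Suppose that $A=\eta_1\odot u_1+\eta_2\odot u_2\in U$. It has rank at most four, and each column has at most $d+1$ nonzero entries. Its column space thus lies in some $E_I$. The quotient map $E\to E/\Pi$ is injective on $E_I$, while the induced map on symmetric tensors kills $A$. Hence $A=0$. ∎

### 4.2 Transportation networks

Let $G$ be a connected simple graph on $n\ge4$ locations with no triangles and no bridges. An event $e_q-e_p$ moves one individual along an edge $pq$. Every edge is used in at least one direction, so $M=n-1$.

**Corollary 2.** *(a) Suppose that each edge is one-way and that its rate is a generic function of the occupancy of its origin alone. Then the model is identifiable among models with at most as many events and linearly independent squares. For generic rates depending on the whole state, the restriction on the competitor's squares can be dropped.*

*(b) Suppose that two-way edges are allowed, $G$ has maximum degree $d$, and $n\ge4d+7$. For generic rates depending on the whole state, every competitor of no greater event rank satisfies the conclusion of Theorem 4(b).*

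*Proof.* The off-diagonal entries of matrices in $U$ are supported on edges, and squares of different edges are linearly independent. If $\zeta\zeta^\top\in U$, the support of $\zeta$ is a clique and its entries sum to zero. Hence $\zeta=t\zeta_v$ for some $v$. In the one-way case, $w(\zeta)\in W$ further forces $t=t^2$, so the events are isolated.

To check stiffness, represent $\xi\neq0$ by a nonconstant function on the vertices. It changes across at least two edges, because there are no bridges. For each such edge $pq$, a violating vector $u$ satisfies $u\odot(e_q-e_p)\in U\otimes\mathbb C$. A nonzero entry of $u$ outside $\{p,q\}$ would create a triangle. Thus $u$ is supported on at most one vertex, and its entries sum to zero, so $u=0$.

Part (a) now follows from Theorem 3(b,c) and Theorem 4(a). Deleting an edge leaves $G$ connected, so part (b) follows from Corollary 1, Theorem 3(a) and Theorem 4(b). ∎

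### 4.3 Predator-prey and mass-action dynamics

The predator-prey events $(1,0)$, $(-1,1)$ and $(0,-1)$ have squares spanning $\mathrm{Sym}$. By Theorem 2, every smooth planar elliptic diffusion is locally a predator-prey model with suitable populations and rates. With a free sensor and free rates, an exact local fit is therefore no evidence of predation.

Mass-action rates $c_vx^{\alpha_v}$ can be treated if several conditions are available. Suppose that one sensor records $V$ conditions whose unknown vectors of rate constants are linearly independent. If a competitor uses one sensor and one matrix $S'$ of event rank at most $r$ throughout, then (1) gives (2) directly. Theorem 4 then applies under its structural hypotheses, with no genericity assumption.

## 5 Conclusions

We located the boundary between identifiability and expressiveness for discrete-event Langevin models observed through an unknown embedding. For $M\ge3$, more than $M$ events and almost every stoichiometric matrix, generic identifiability ends at $M(M+1)/2$ events, where local universality begins.

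The results concern the exact law of the continuous-time process and give no finite-sample bound. The order $k$ in the genericity condition is not explicit. Single-monomial rates in a single condition remain open, as does the combination of sparse rates with reversible events.

## Broader Impact

Learned events may inform decisions in medicine or transportation. Our results give conditions under which the data determine such events, and conditions under which an exact fit can support the wrong mechanism.

## Supplementary Material

### Proof of Theorem 3

**Step 1: Reduction to a formal competitor.** Suppose that a competitor has $\Phi_{x_0}W\not\subset W'$. Translate $x_0$ to the origin, and change the competitor's coordinates affinely so that $\varphi(0)=0$ and $J(0)=I$. Rewrite the right side of (1) using a basis of $W'$ chosen among the $w_j'$, and add zero columns to obtain exactly $r$ terms. The signs of the $g_j$ will not matter.

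Write the Taylor series of the true rates as
$$h_v=\sum_\beta t_{v\beta}(R_vx)^\beta .$$
Regard the following as indeterminates: the $t_{v\beta}$, the coefficients of $\varphi$ of degree at least two, the coefficients of the $g_j$, the entries of $S'$, and those of a covector $\lambda$ on $\mathcal E$ and a vector $\mu$ of length $V$. Impose (1) coefficient by coefficient, together with
$$\lambda(w_j')=0\ \text{ for all }j,\qquad \lambda\Big(\Phi_0\sum_v\mu_vw_v\Big)=1. \tag{5}$$
In case (c), also introduce a linear map $T':\mathrm{Sym}\to\mathbb R^M$ and impose $T'(\zeta_j'\zeta_j'^\top)=\zeta_j'$.

These equations generate an ideal $\mathfrak a$ in a real polynomial ring. Every competitor as above gives a real zero of $\mathfrak a$. Suppose that $\mathfrak a$ contains a nonzero $\Psi\in\mathbb R[t]$. Then $\Phi_xW\subset W'$ wherever $\Psi$ does not vanish on the Taylor coefficients of the rates. Continuity and $\dim W'\le\dim W$ give the theorem.

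It remains to exclude $\mathfrak a\cap\mathbb R[t]=0$. In that case, invert the nonzero elements of $\mathbb R[t]$ and take a maximal ideal containing $\mathfrak a$. The quotient is a field $F\supset\mathbb R(t)$ in which all the equations have a solution. Put $\mathcal O=F[[x]]$, and let $K$ be its fraction field. From now on, $W'$ and $U'$ are spans over $F$.

The matrix $\Phi$ is invertible over $\mathcal O$. So is $a$, because $\det a(0)$ is a nonzero polynomial in the $t_{v0}$. We will prove that
$$\lambda(\Phi w_v)=0\quad\text{for all }v, \tag{6}$$
which contradicts (5).

**Step 2: Linearization.** Among the finitely many entries of $S'$, and of $T'$ in case (c), choose a maximal subset $s$ that is algebraically independent over $\mathbb R(t)$. The other entries are algebraic over $\mathbb R(s,t_0)$ for some finite set $t_0$ of the indeterminates $t$.

Derivations extend along field extensions in characteristic zero. Hence, for each $t_{v\beta}\notin t_0$, the derivation $\partial/\partial t_{v\beta}$ of $\mathbb R(s,t)$ extends to a derivation $\delta$ of $F$. It kills $S'$ and $T'$, because their entries are algebraic over a field that it kills.

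Let $\delta$ act coefficientwise on $\mathcal O$, where it commutes with each $\partial_i$. Applying it to (1) gives, with $X=\delta\varphi$,
$$(R_vx)^\beta\,\Phi w_v+\Lambda X\in W'\otimes\mathcal O,\qquad \Lambda X:=\big(LX,\ DX\,aJ^\top+Ja\,DX^\top\big). \tag{7}$$
Such an $X$ exists for all but finitely many $(v,\beta)$.

Let $\mathcal D=K[\partial_1,\dots,\partial_M]$ be the ring of differential operators. Its associated graded ring for the order filtration is $K[\xi]$. Thus $\mathcal D$ is a left and right Noetherian domain and has a two-sided division ring of fractions $\mathcal Q$ [11]. Order and principal symbol extend to $\mathcal Q$ by
$$\operatorname{ord}(d^{-1}c)=\operatorname{ord}c-\operatorname{ord}d,\qquad\sigma(d^{-1}c)=\sigma(c)/\sigma(d)\in K(\xi).$$
Symbols multiply, and symbols of the same degree add. The order of a vector is the largest order of its entries, and its symbol is taken in that degree. We will use the following consequence.

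> (∗) If a matrix $G$ has order $m$ and its symbol is injective over $K(\xi)$, then every nonzero column $y$ over $\mathcal Q$ satisfies $Gy\neq0$, $\operatorname{ord}(Gy)=m+\operatorname{ord}y$ and $\sigma(Gy)=\sigma(G)\sigma(y)$.

Write $p(\xi)=\frac12\xi^\top a\xi$.

**Step 3: Cases (a) and (b).** Consider the operator $\mathcal G=\Phi^{-1}\circ\Lambda\circ J$. Its drift and covariance components are
$$\mathcal G_1Y=\tfrac12a:\nabla^2Y+(\text{order}\le1),\qquad\mathcal G_2Y=DY\,a+a\,DY^\top+(\text{order }0).$$
Their symbols are $u\mapsto p(\xi)u$ and $u\mapsto u\odot a\xi$. Put $\widetilde W=\Phi^{-1}(W'\otimes K)$, and regard columns over $\mathcal Q$ as a right vector space.

*Claim 1.* $W\mathcal Q\subset\widetilde W\mathcal Q+\mathcal G\mathcal Q^M$.

Otherwise there is a row $c$ over $\mathcal Q$ with $c\mathcal G=0$, $c\widetilde W=0$ and $cw_v\ne0$ for some $v$. These are products of operators. After clearing denominators on the left, we may take $c$ over $\mathcal D$. Apply $c\,\Phi^{-1}$ to (7). The nonzero operator $cw_v=\sum_\gamma c_\gamma\partial^\gamma$ then kills $x^\beta$ for all but finitely many $\beta$. However,
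$$x^{-\beta}(cw_v)(x^\beta)=\sum_\gamma c_\gamma x^{-\gamma}\prod_i\beta_i(\beta_i-1)\cdots(\beta_i-\gamma_i+1)$$
is a nonzero polynomial in $\beta$ over $K$. This contradiction proves the claim.

*Claim 2.* If $z=(b_0,A_0)\in\mathcal E\otimes K$, $y\in\mathcal Q^M$ and $z-\mathcal Gy\in W\mathcal Q$, then $y=0$.

Suppose that $y\ne0$.

In case (a), let $\pi$ be the quotient map modulo $U$. The entries of $\eta=a\xi$ are algebraically independent generators of $K(\xi)$. Let $\eta'$ be a second vector of indeterminates. The map
$$(A,u,u')\longmapsto A+\eta\odot u+\eta'\odot u',\qquad A\in U,$$
has rank at least $\dim U+2M-1$, since it has that rank at the real pair in the definition of spread. The last two terms span a space of dimension $2M-1$. This space therefore meets $U$ trivially over $K(\eta,\eta')$.

In particular, the symbol of $\pi\mathcal G_2$ is injective. Applying (∗) to $\pi A_0=\pi\mathcal G_2y$ gives
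$$\pi A_0=\pi(\eta\odot u(\eta)),\qquad u=\sigma(y)\ne0 .$$
Replace $\eta$ by $\eta'$ and subtract. The trivial intersection yields $\eta\odot u(\eta)=\eta'\odot u(\eta')$. By unique factorization of quadratic forms, $u(\eta)$ is parallel to $\eta'$. This is impossible, because $u(\eta)$ is nonzero and does not involve $\eta'$.

In case (b), choose a real linear map $T$ with $T(\zeta_v\zeta_v^\top)=\zeta_v$ for all $v$. Then
$$e:=b_0-TA_0=(\mathcal G_1-T\mathcal G_2)y .$$
The operator on the right has order two and symbol $pI$. By (∗), $e\ne0$, $\operatorname{ord}y=-2$ and $\sigma(y)=e/p$.

For $Q\in U^\perp$ we have $\operatorname{tr}(QA_0)=\operatorname{tr}(Q\,\mathcal G_2y)$. The left side lies in $K$ and the right side has order at most $-1$, so both vanish. The symbol of degree $-1$ gives $e^\top Qa\xi=0$, and hence $Qe=0$. Thus the real matrices in $U^\perp$ have a common kernel over $K$, and therefore over $\mathbb R$. This contradicts the absence of a hub and proves Claim 2.

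Taking $z=0$ in Claim 2 shows that $W\mathcal Q+\mathcal G\mathcal Q^M$ has dimension $r+M$. By Claim 1, it is contained in $\widetilde W\mathcal Q+\mathcal G\mathcal Q^M$, whose dimension is at most $\dim W'+M\le r+M$. The two spaces are therefore equal, and $\dim W'=r$.

Claim 2 now applies to every $z\in\widetilde W$ and gives $\widetilde W\subset W\otimes K$. The dimensions agree, so $\Phi(W\otimes K)=W'\otimes K$. This proves (6).

**Step 4: Case (c).** Fix $v$, let $\xi_0^\top$ be the first row of $R_v$, and put $\theta=\xi_0\cdot x$. Fix $Q\in U'^\perp$. Both $(u,A)\mapsto u-T'A$ and $(u,A)\mapsto\operatorname{tr}(QA)$ vanish on $W'$. Applying them to (7) gives, for every large $n$, a solution $X_n=\delta\varphi$ of
$$PX_n+\kappa\,\theta^n=0,\qquad\rho X_n+q\,\theta^n=0. \tag{8}$$
Here $P=\Delta I+P_1$, where $\Delta=\frac12a:\nabla^2$ and $\operatorname{ord}P_1\le1$. The row $\rho$ has order at most one, $\kappa\in\mathcal O^M$, and $q=(J\zeta_v)^\top Q(J\zeta_v)$. None of these depends on $n$.

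We eliminate $X_n$ by a standard filtration argument. Let $\mathcal M=\mathcal D^{1\times M}/\mathcal D^{1\times M}P$, and let $\mathcal M_j$ be the image of the rows of order at most $j$. For a row $c$,
$$\Delta c\equiv[\Delta,c]-cP_1\quad\text{in }\mathcal M .$$
Thus $\Delta\mathcal M_j\subset\mathcal M_{j+1}$, and $\Delta^m\rho\in\mathcal M_{m+1}$.

The associated graded module of $\mathcal M$ is Noetherian over $K[\xi]$. The graded submodule induced by $\mathcal D\rho$ is therefore generated by the leading terms of finitely many elements $d_i\rho$. Let $l\ge0$ bound the orders of the $d_i$. By induction on $j$, every element of $\mathcal D\rho\cap\mathcal M_j$ equals $d\rho$ for some $d$ of order at most $j+l$.

Choose $m>l+1$. Then $\Delta^m\rho\equiv E_0\rho$ for some $E_0$ of order less than $2m$. With $E=\Delta^m-E_0$, we obtain an identity of operators
$$E\rho=CP,\qquad\sigma(E)=p^m,\qquad\operatorname{ord}C\le2m-1 .$$
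The last bound holds because $\operatorname{ord}(E\rho)\le2m+1$ and $\sigma(P)=pI$.

By (8), the operator $E\circ q-C\circ\kappa$ kills $\theta^n$ for all large $n$. Dividing the result by $\theta^n$ gives a polynomial in $n$ whose coefficient of $n^{2m}$ is $q\,p(\xi_0)^m\theta^{-2m}$. Moreover $p(\xi_0)\ne0$, since its constant term is $\frac12\sum_jt_{j0}(\xi_0\cdot\zeta_j)^2$. Hence $q=0$.

This holds for every $v$ and $Q$, so $JUJ^\top\subset U'\otimes\mathcal O$. Since $J(0)=I$ and $\dim U'\le r=\dim U$, we have $U'=U\otimes F$. Consequently $A\mapsto JAJ^\top$ is an automorphism of $U\otimes\mathcal O$.

Apply $\delta$ to $JAJ^\top\in U\otimes\mathcal O$ for real $A\in U$. It follows that $\Gamma=DX_nJ^{-1}$ satisfies $\Gamma A'+A'\Gamma^\top\in U\otimes\mathcal O$ for $A'=JAJ^\top$, and hence for all $A'\in U$. The formal field $X_n\circ\varphi^{-1}$ therefore satisfies (3). By Lemma 1, all the $X_n$ lie in one finite-dimensional vector space over $F$.

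Finally, (7) gives $\theta^n\lambda(\Phi w_v)=-\lambda(\Lambda X_n)$. The right sides span a finite-dimensional space over $F$. The left sides do so only if $\lambda(\Phi w_v)=0$. This proves (6) and the theorem. ∎

### Proof of Lemma 2

Rank-one matrices span $\mathrm{Sym}$. Hence, outside a proper algebraic set, the squares are linearly independent and so are any $M$ columns.

We next show that $U^\perp$ contains an invertible matrix for almost every $S$. Among matrices with independent squares this is a Zariski-open condition, so one example suffices. Take a nondegenerate indefinite form $Q_0$. A quadratic form vanishing on its real null cone is a multiple of $Q_0$. The squares of its null vectors thus span a space of dimension $V_*-1$, and we can choose $V$ null vectors with independent squares.

Suppose that $u,\xi$ violate stiffness. Then $u\odot\zeta_v\in U\otimes\mathbb C$ whenever $\xi\cdot\zeta_v\ne0$. There are at least $V-M+1\ge2$ such events.

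- If $V\ge2M-1$, these events span $\mathbb C^M$. Then $Qu=0$ for every $Q\in U^\perp$, which is impossible.
- If $V\le2M-2$, then $V-1\le M(M-1)/2$. For almost every $S$ and each $v$, the other columns therefore have independent squares in the quotient by $\zeta_v$. Projecting $u\odot\zeta_v=\sum_jc_j\zeta_j\zeta_j^\top$ to this quotient gives $c_j=0$ for $j\ne v$. Thus $u$ is parallel to $\zeta_v$. This cannot hold for two different events.

For isolation we use the general trisecant lemma [3, Proposition 2.6]. It states that if an irreducible complex projective variety lies in no hyperplane and has codimension $c$, then the span of at most $c$ general points of the variety meets it only in those points.

Apply this to the closure of $\{[w(\zeta)]:\zeta\in\mathbb C^M\setminus0\}$ in $\mathbb P^{M+V_*-1}$. It lies in no hyperplane, because the monomials of degrees one and two are linearly independent. The parametrization is injective, because $w(\zeta')=t\,w(\zeta)$ forces $t^2=t$. The variety thus has dimension $M$ and codimension $V_*-1\ge V$, and the lemma applies. ∎

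### Proof of Theorem 2

For $S'$ near $S$, let $\ell_{S'}:\mathrm{Sym}\to\mathbb R^V$ be the Moore–Penrose right inverse of $g\mapsto\sum_vg_v\zeta_v'\zeta_v'^\top$. It depends smoothly on $S'$. Given positive reference rates $h$, set
$$g=h+\ell_{S'}\Big(JaJ^\top-\sum_vh_v\zeta_v'\zeta_v'^\top\Big).$$
The covariance equation in (1) then holds identically. It remains to find a diffeomorphism $\varphi$ with $g>0$ that solves
$$L\varphi=S'g. \tag{9}$$
The right side involves only first derivatives of $\varphi$. Fix $0<\gamma<1$. Solutions of class $C^{2,\gamma}$ are smooth in the interior by Schauder regularity. A map of a convex domain that is $C^1$-close to the identity is a diffeomorphism onto its image.

(a) Choose affine coordinates in which the given point is the origin and $a(0)=SS^\top$. Take $S'=S$ and $h_v=1$, and write $\varphi(x)=\varepsilon\psi(x/\varepsilon)$. On the unit ball, (9) becomes
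$$\tfrac12a(\varepsilon z):\nabla^2\psi=\varepsilon\big(Sg-D\psi\,b(\varepsilon z)\big).$$
Impose $\psi(z)=z$ on the boundary. At $\varepsilon=0$ the identity is a solution. The linearization there is the Dirichlet problem for $\frac12a(0):\nabla^2$, which is invertible in Hölder spaces.

The implicit function theorem gives solutions converging to the identity in $C^{2,\gamma}$ as $\varepsilon\to0$. Then $g_v\to1$ uniformly, so the rates $g\circ\varphi^{-1}$ are positive for small $\varepsilon$.

(b) Take the true rates as reference rates. The pair $(\varphi,S')=(\mathrm{id},S)$ solves (9), with $g=h$. The linearization in $\varphi$ is an operator
$$P:C^{2,\gamma}(\overline\Omega)^M\to C^\gamma(\overline\Omega)^M$$
with smooth coefficients and scalar principal part $\frac12a:\nabla^2$. We show that it is onto when no boundary condition is imposed.

By the Fredholm alternative, the range of its Dirichlet problem is the annihilator of the finite-dimensional space of smooth $z$ with $P^*z=0$ and $z|_{\partial\Omega}=0$. If $P$ were not onto, some nonzero such $z$ would be orthogonal to its whole range. Green's formula would force the conormal derivative of $z$ to vanish as well.

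Extend the coefficients smoothly past $\partial\Omega$, and extend $z$ by zero. The result solves $P^*z=0$ on a larger connected domain and vanishes on an open subset. Aronszajn's theorem [1] says that such a solution of a second-order system with smooth coefficients and scalar elliptic principal part is zero. This is a contradiction.

The pair consisting of $P$ and the boundary trace is Fredholm. The surjection $P$ therefore has a bounded right inverse and an infinite-dimensional kernel. By the implicit function theorem, for every $S'$ near $S$ the solutions of (9) near the identity form an infinite-dimensional manifold. They have $g>0$. Each gives a competitor with domain $\varphi(\Omega)$, rates $g\circ\varphi^{-1}$ and sensor $f\circ\varphi^{-1}$.

(c) By adding zero columns, it suffices to treat $V=V_*-1$. A representation gives $(b,a)=\Phi^{-1}\sum_jg_jw_j'$. Put $N_k=\binom{M+k}{M}$. At any point, the $(M+V_*)N_k$ Taylor coefficients of $(b,a)$ up to order $k$ are then fixed rational functions of at most
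$$MN_{k+2}+VN_k+MV$$
parameters, namely coefficients of $\varphi$ and $g$ and entries of $S'$. Since $N_{k+2}/N_k\to1$ and $V<V_*$, there are more coefficients than parameters for large $k$. The coefficients therefore satisfy a fixed nonzero polynomial equation. A diffusion that violates this equation on a dense set has no such representation on any open set. ∎
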